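# Learning String Transformations to Within a Constant Number of Bits per Token

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

"N E" and "Northeast" name the same direction, and a record matcher should be able to discover this from examples. Arasu, Chaudhuri and Kaushik proposed learning such transformations by Occam's razor. Their guarantee covers single-token rules only, and with longer rules it is NP-hard even to align one pair of strings. We show that the description length form of the problem can nevertheless be solved up to a constant per token, for rules of any length and any distribution of examples. From $\tilde O(kL/\delta^4)$ matching pairs of at most $L$ tokens, a randomized polynomial-time algorithm produces $\tilde O(kL/\delta^4)$ weighted rules. We score these rules by a left-to-right code that never builds an alignment. In expectation, the code spends at most $1+O(\delta)$ nats per token more on a new pair than any $k$ weighted rules do with their best alignment. When the distribution of non-matches is known, this gives a record matcher with bounds on both recall and false positives. We also settle the case where the output must consist of single-token rules scored by exact alignments: unless P = NP, the best loss achievable in polynomial time is one nat per aligned pair of tokens.

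## 1. INTRODUCTION

Two records can describe the same entity and share little text. One citation says `Proc. 11th` where another says `Proceedings of the Eleventh`. Record matchers handle such differences with *transformations*, which are rules $x\to y$ relating alternate spellings. Since these are tedious to write by hand, one would like to learn them from pairs of records known to match.

The examples do not say which part of one string corresponds to which part of the other. Arasu, Chaudhuri and Kaushik [2] argued that a concise explanation of many examples should reveal the correspondence, and they appealed to the Minimum Description Length (MDL) principle. The objective they optimized is *coverage*: choose $k$ rules whose non-overlapping applications cover the most tokens. For rules with one token on each side and no prior rules, their greedy algorithm is a $\frac12(1-e^{-2})$ approximation.

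This leaves the underlying question open. Many useful transformations have several tokens on a side, and for these even evaluating a proposed rule collection is NP-hard [2, 9]. Coverage also gives no direct bound on the errors of the resulting matcher. If a small collection of arbitrary rules explains the matches well, can an efficient learner explain them, and recognize new ones, almost as well?

### Overview and Contributions

We answer this question with description length as the measure of an explanation. Lengths are in nats, and one nat is about 1.44 bits.

Our main result is Theorem 2. Fix any distribution on pairs of at most $L$ tokens. Our algorithm returns $\tilde O(kL/\delta^4)$ weighted rules whose expected excess description length, over any collection of $k$ rules, is at most $1+O(\delta)$ nats per token. This loss does not grow with the record length, the rule length, the vocabulary or $k$. It counts only the excess, so savings on some pairs cannot hide losses on others. To our knowledge, no such guarantee was known for multi-token rules.

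The main tool is a way to score a pair without aligning it. We read the tokens in order and divide one unit of credit for each token among the partial rule applications that predict it. Because credit is conserved, the procedure defines a code. The same numbers give a *linear* function of a competing rule collection that bounds how much better it could do, over all of its alignments (Lemma 2). Multiplicative weights then controls this function for all competitors at once.

Section 4 converts the result into a record matcher that is trained on positive examples only, given a model of the non-matches. Theorem 1 shows that a constant loss is inherent in the exact problem for single-token rules, and determines the constant.

The main result has two relaxations: the output has more than $k$ rules, and it is scored by our code rather than by exact alignments. Theorem 1 does not apply to such outputs, so we do not claim that the constant in Theorem 2 is optimal. We make no claim about the coverage objective.

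## 2. PRELIMINARIES

### 2.1 Record Matching

Records are strings over a vocabulary $\Sigma$ of $\sigma\ge2$ tokens. A pair $z=\langle X,Y\rangle$ has size $n=|X|+|Y|$, where $1\le n\le L$. Matching pairs come from an unknown distribution $\mathcal D$. A matcher accepts or rejects a pair. Its *recall* is the probability of accepting a match, and its *false positive rate* is the probability of accepting a non-match.

### 2.2 Transformation Learning Problem

A *rule* is $x\to y$, where $x$ and $y$ are strings with $1\le |x|+|y|\le L$. One side may be the empty string $\varnothing$, which lets us account for tokens with no counterpart. A rule is *two-sided* if neither side is empty, and a *unit rule* if $|x|=|y|=1$.

**Definition 1.** An *application* $a$ of the rule $r_a=x\to y$ to $\langle X,Y\rangle$ selects an occurrence of $x$ in $X$ and an occurrence of $y$ in $Y$. An empty side selects nothing. An *alignment* is a set $A$ of applications that covers each of the $n$ positions exactly once. We write $m(A)$ for its number of two-sided applications. □

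As in [2], the applications may appear in different orders in the two strings, and some rules may be known in advance. We are given $J\ge1$ *priors*, each an explicit probability distribution on rules. An example is the identity rules weighted by token frequency. One prior is always the *default* $\phi_0$, which is uniform on the $2\sigma$ rules $\tau\to\varnothing$ and $\varnothing\to\tau$ with $\tau\in\Sigma$.

**Definition 2.** An *item* is a prior or a single rule, viewed as a point mass. A *collection* $p$ is a probability distribution on items, and its size is the size of its support. We write $p[c]$ for the weight of item $c$, and $p(r)=\sum_c p[c]\,c(r)$ for the resulting weight of rule $r$. The *description length* of $z$ is
$$DL_p(z)=-\ln Z_p(z),\qquad Z_p(z)=\sum_{A}\frac1{m(A)!}\prod_{a\in A}p(r_a),$$
where the sum is over all alignments of $z$. □

Each term corresponds to naming the rules of an alignment and the order of their right sides. Since we sum the terms, $DL_p(z)$ is at most the cost of the best single alignment. The next lemma confirms that this is a code once the number of applications is known.

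**Lemma 1.** *For each $j$, the terms of all pairs and all alignments with $j$ applications sum to at most 1. In particular $Z_p(z)\le n$.*

**Proof:** List the applications with a nonempty left side in the order of $X$. Place the remaining ones, in the order of $Y$, immediately before the next two-sided application in $Y$, or at the end of the list if there is none. The resulting sequence of rules, together with a permutation of its two-sided members, determines the pair and the alignment. The weights of all sequences of $j$ rules sum to 1. □

**Rule Learning Problem:** Given $k$ and examples from $\mathcal D$, find a small collection and an efficiently computable code whose lengths are close to $DL_{p^*}$ for every collection $p^*$ of size at most $k$.

Our code is told the two string lengths. Transmitting them would add at most $2\ln(L+1)$ nats per pair. The notation $\tilde O$ hides factors polylogarithmic in $k,L,\sigma,J$ and $1/\delta$.

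## 3. RULE LEARNING ALGORITHM

We first determine the complexity of exact scoring for unit rules, and then give the algorithm for arbitrary rules. The two parts are independent.

If $|X|=|Y|=m$ and $p$ contains only unit rules, then $Z_p(z)$ equals $1/m!$ times the permanent of the matrix $\big(p(X[i]\to Y[j])\big)_{i,j}$.

**Theorem 1.** *Given a list of pairs with $|X|=|Y|=m$, let OPT be the least average of $DL_p$ over all distributions $p$ on unit rules. Let $\epsilon>0$ be fixed.*

*(a) A distribution on unit rules with average at most $\mathrm{OPT}+(1+\epsilon)m$ can be found in polynomial time.*

*(b) For some constant $m$, finding one with average at most $\mathrm{OPT}+(1-\epsilon)m$ is NP-hard.*

**Proof of (a):** For a positive $m\times m$ matrix $W$, let $\Phi(W)$ be the maximum of $\sum y_{ij}\ln(W_{ij}/y_{ij})$ over doubly stochastic $y$. Matrix scaling and the van der Waerden inequality give $\Phi(W)-m\le\ln\operatorname{per}W\le\Phi(W)$ [15].

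Requiring $p(r)\ge\epsilon/(4\sigma^2)$ for all unit rules costs at most $\epsilon m/2$, where we may assume $\epsilon\le1$. The function $y\ln(W/y)$ is jointly concave. So we can maximize the average of $\Phi$ over such $p$ to within $\epsilon m/2$ by convex programming. □

**Proof of (b):** We use Label Cover [4, 18]. An instance is a biregular bipartite graph on $U\cup V$ with a map $\pi_{uv}:[R]\to[R]$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(v))=\ell(u)$. For every $\xi>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a fraction $\xi$ of the edges. We may assume that $|V|$ exceeds any fixed constant.

We prove a gap of $(1-18\epsilon)m$, which suffices after rescaling $\epsilon$. Let $K=1/\epsilon\ge 20$ be an integer, and take $\xi=\epsilon^7$. Let $m=Km'$, where $m'\ge R$ is a sufficiently large constant, and put $d=2(m^3+m^2+2m+1)$. Choose a prime $q$ between $mR|V|/\epsilon$ and twice that number.

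*Construction.* The vocabulary is $\mathbb F_q^d$. The *type* of the unit rule $x\to y$ is the inner product $x\cdot y$. Identify the pairs $(v,b)\in V\times[R]$ with distinct nonzero types. A random example is drawn as follows.

1. Choose $u\in U$ uniformly, and independent uniform neighbors $v_1,\dots,v_K$. Write $\pi_j=\pi_{uv_j}$.
2. For each $a\in[R]$, choose independent uniform bijections $\alpha_a,\beta_a:[K]\times\mathbb Z_{m'}\to[m]$. For each $j\in[K]$, $b\in[R]$ and $e\in\mathbb Z_{m'}$, with $a=\pi_j(b)$, *mark* the cell $(\alpha_a(j,e),\beta_a(j,e+b))$ with the type $(v_j,b)$.
3. Draw a uniform matrix $T\in\mathbb F_q^{m\times m}$. Overwrite each marked cell by its first mark, in a fixed order of the pairs $(j,b)$.
4. Choose uniform linearly independent tokens $x_1,\dots,x_m$. Then choose $y_1,\dots,y_m$ uniformly subject to $x_i\cdot y_j=T_{ij}$ for all $i,j$.

There are polynomially many equally likely outcomes, and the input lists them all.

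For a distribution $p$ on unit rules, put $W(x,y)=|V|q^{2d-1}p(x\to y)$ and
$$\mathrm{Val}(p)=\mathbb E\ln\operatorname{per}\big(W(x_i,y_j)\big)_{i,j}.$$
The average of $DL_p$ is a known constant minus $\mathrm{Val}(p)$. It can be evaluated in polynomial time because $m$ is constant.

*Satisfiable instances.* Let $\ell$ satisfy every edge. Spread weight $1-\epsilon$ uniformly over the rules with types $(v,\ell(v))$, and weight $\epsilon$ uniformly over all unit rules. Then $W\ge1-\epsilon$ on the former, and $W\ge\epsilon^2/(2mR)$ everywhere.

The marks made by $(j,\ell(v_j))$, for $j\in[K]$, form a perfect matching. Another mark can fall on one of its cells only if it uses a different $a$. There are $Rm$ marks in all, so the expected number of such cells is at most $R$. For large $m$,
$$\mathrm{Val}(p)\ge m\ln(1-\epsilon)-R\ln(2mR/\epsilon^2)\ge-3\epsilon m.$$

*Unsatisfiable instances: reduction to types.* Fix any $p$. Let $\omega(t)$ be $|V|$ times the total weight of the rules of type $t$, so $\sum_t\omega(t)=|V|$. Put $\varphi=(\epsilon/e)^m$ and $W'=\min(W,q^{m^2+1})$.

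Given $T$, the law of the tokens is at most $2q^{m^2}$ times the uniform law, restricted to tuples with the prescribed inner products. The uniform mean of $W$ is $|V|/q\le1$. By Markov's inequality, $W$ and $W'$ differ on the example with probability at most $2m^2/q$. As $W\le q^{2d}$,
$$\mathrm{Val}(p)\le\mathbb E\ln(\varphi+\operatorname{per}W')+O(q^{-1}\ln q).\tag{1}$$

Fix a permutation $\rho$, and bound $\mathbb E[\prod_iW'(x_i,y_{\rho(i)})\mid T]$ using the same domination. For every cell with $j\ne\rho(i)$, expand
$$q\,\mathbf 1[x_i\cdot y_j=T_{ij}]=\sum_{c\in\mathbb F_q}\chi\big(c(x_i\cdot y_j-T_{ij})\big),$$
where $\chi$ is a nontrivial additive character. The term in which every $c$ vanishes factorizes, and is at most $\prod_i\omega(T_{i\rho(i)})$.

In any other term, choose a cell $(i,j)$ with $c\ne0$, and fix all tokens except $x_i$ and $y_j$. What remains has the form $\mathbb E\,f(x_i)g(y_j)\chi(c\,x_i\cdot y_j)$ with $\|f\|_\infty\|g\|_\infty\le q^{m(m^2+2)}$. By orthogonality of characters its modulus is at most $q^{m(m^2+2)-d/2}$. There are at most $q^{m^2}$ such terms, and they sum to at most $1/q$. Hence, for large $q$,
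$$\mathbb E[\operatorname{per}W'\mid T]\le2\operatorname{per}\omega(T)+\varphi,\tag{2}$$
where $\omega$ is applied to each entry.

*Averaging over the marks.* Fix $u,v_1,\dots,v_K$. An unmarked cell has mean weight $|V|/q\le\epsilon/m$, independently of the others. By multilinearity, we may bound $\mathbb E\operatorname{per}\omega(T)$ by replacing each entry with $\epsilon/m$ plus the weights of all its marks.

Expand this permanent. A term consists of a permutation and a *class* for each row. The class is either the background $\epsilon/m$, or a pair $(j,b)$ whose mark must be present in the row's cell. Let $s_{a,j}$ count the rows of a class $(j,b)$ with $\pi_j(b)=a$, and let $s_a=\sum_js_{a,j}$.

The required marks can be present only if every $s_{a,j}\le m'$. Write $(m)_s=m(m-1)\cdots(m-s+1)$, which is at least $m^se^{-s^2/m}$. The bijection $\alpha_a$ puts its rows in the right blocks with probability at most $(m')^{s_a}/(m)_{s_a}$. Given $\alpha_a$, the bijection $\beta_a$ is prescribed on $s_a$ columns, which has probability at most $1/(m)_{s_a}$. So all required marks are present with probability at most $\prod_a(Km)^{-s_a}e^{2s_a^2/m}$.

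Let $\Omega=\epsilon+\frac1K\sum_{j,b}\omega(v_j,b)$. Summing over all terms gives
$$\mathbb E\operatorname{per}\omega(T)\le\frac{m!}{m^m}\,\Omega^m\,\Psi,\qquad \Psi=\mathbb E\Big[\mathbf 1[\text{all }s_{a,j}\le m']\;e^{2\sum_as_a^2/m}\Big].\tag{3}$$
In $\Psi$ the rows choose classes independently: background with probability $\epsilon/\Omega$, and $(j,b)$ with probability $\omega(v_j,b)/(K\Omega)$. We always have $\Psi\le e^{2m}$.

*Using Label Cover soundness.* Call $a$ *heavy for $j$* if
$$\sum_{b:\pi_j(b)=a}\omega(v_j,b)>\epsilon^2\sum_b\omega(v_j,b).$$
Label each $v$ at random in proportion to $\omega(v,\cdot)$, or arbitrarily if these weights vanish. Label each $u$ by projecting an independent such draw from a random neighbor. At most a fraction $\xi$ of the edges are satisfied in expectation. Therefore two given indices share a heavy label with probability at most $\xi/\epsilon^4$. With probability at least $1-K^2\xi/\epsilon^4=1-\epsilon$, no label is heavy for two indices.

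Suppose this holds. Let $s'_a$ count the rows whose class $(j,b)$ has $\pi_j(b)=a$ with $a$ not heavy for $j$. Each row contributes to $s'_a$ with probability at most $\epsilon^2$. On the event in (3), $s_a\le s'_a+\epsilon m$. The set $\mathcal B=\{a:s'_a>\epsilon m\}$ has at most $1/\epsilon$ members, and
$$\sum_as_a^2/m\le2\epsilon m+\sum_{a\in \mathcal B}s'_a.$$
For each fixed set of at most $1/\epsilon$ labels, the last sum is binomial with mean at most $\epsilon m$. Summing over the possible sets gives
$$\Psi\le2^Re^{4\epsilon m}e^{(e^2-1)\epsilon m}\le2^Re^{11\epsilon m}.$$

Finally, $\mathbb E\,\Omega\le1+\epsilon$, $\varphi\le e^{-m}\Omega^m$ and $m!/m^m\le em\,e^{-m}$. Apply Jensen's inequality to (1), first conditionally on $u,v_1,\dots,v_K$ and then to $\ln\Omega$. With (2) and (3), for large $m$ and $q$ we obtain
$$\mathrm{Val}(p)\le-m+\epsilon m+11\epsilon m+2\epsilon m+\ln(8m2^R)+o(1)\le-(1-15\epsilon)m.\qquad\square$$

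We now turn to arbitrary rules. Figure 1 gives the algorithm. For $0<\delta\le1/10$, its parameters are
$$B=\max\{1/\delta,\ \ln(17\sigma/\delta)\},\qquad H=kB/\delta,\qquad s=L\ln\sigma+\ln(4L^2J),$$
$$N=\lceil sH/\delta^2\rceil,\qquad M=\big\lceil (H/\delta^2)\big((L+1)\ln\Gamma+\ln(H/\delta)\big)\big\rceil,$$
where $\Gamma=2+(L+1)\delta^{-1}\ln(6\sigma L/\delta)$.

```
INPUT: examples from D, priors, k, δ
1. w_1 = initial distribution on items
2. For i = 1 ... N
3.    Draw M items independently from w_i
4.    p_i = (1−δ)·(their empirical distribution) + δ·φ_0
5.    Draw an example z_i; let n be its size
6.    h = SWEEP(p_i, z_i)
7.    ĥ_i(c) = min{ h(c)/n, H } for every item c
8.    w_{i+1}[c] ∝ w_i[c]·(1 + (δ/H)·ĥ_i(c))
9. Output p_i for a uniformly random i in 1 ... N
```
**Figure 1: Rule learning algorithm**

*Initial weights (Step 1):* Half the weight is uniform on the priors. The other half goes to a rule chosen by picking its two lengths uniformly and then its tokens uniformly. There are at most $2L^2$ pairs of lengths, so every item has weight at least $e^{-s}$.

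*Sweeping a pair (Step 6):* Suppose $|X|\ge|Y|$. Otherwise, exchange the two sides of the pair and of every rule. Number the positions $1,\dots,n$, with $X$ first, and let $z[I]$ be the substring on an interval $I$. The sweep computes positive numbers $\lambda_1,\dots,\lambda_n$ in order. We write $\Lambda(I)=\prod_{t\in I}\lambda_t$, which is 1 for an empty set.

Let $P_X(v)$ be the total weight of the rules whose left side begins with $v$. Let $P(x,v)$ be the total weight of the rules whose left side is $x$ and whose right side is nonempty and begins with $v$. Once $X$ has been read, define
$$S=\delta+\sum_I\frac{P(z[I],\varnothing)}{\Lambda(I)},\qquad P_Y(v)=P(\varnothing,v)+\frac1S\sum_I\frac{P(z[I],v)}{\Lambda(I)},$$
where $I$ ranges over the nonempty intervals of $X$.

At position $t$, let $P_*$ be $P_X$ or $P_Y$, according to the string containing $t$. For each token $\tau$, put
$$\lambda_t(\tau)=\sum_{j}\frac{P_*\big(z[j,t-1]\,\tau\big)}{\Lambda([j,t-1])},\qquad \nu_t=\sum_\tau\lambda_t(\tau),\qquad\lambda_t=\lambda_t(z[t]).$$
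Here $j\le t$ ranges over the positions in the same string as $t$. The default prior ensures that $\lambda_t(\tau)\ge\delta/(2\sigma)$.

The numbers $\lambda_t(\tau)/\nu_t$ depend only on earlier tokens and sum to 1 over $\tau$. Hence
$$Q_p(z)=\prod_t\lambda_t/\nu_t$$
is a probability distribution on the pairs with given lengths. Our code has length $C_p(z)=-\ln Q_p(z)$.

For an application $a$, let $\Lambda(a)$ be the product of $\lambda_t$ over its positions. Put $h_a=1/\Lambda(a)$ if $a$ is one-sided, and $h_a=1/(S\Lambda(a))$ if it is two-sided. The sweep returns $h(c)=\sum_ac(r_a)h_a$ for each item $c$.

**Example 1.** Let $p$ give weight $1/2$ to `N E → Northeast`, and $1/4$ each to `N → North` and `E → East`. For illustration take $\delta=0$, and sweep ⟨`N E`, `Northeast`⟩. The first token has $\lambda_1=3/4$ and $\nu_1=1$. Two thirds of its credit goes to the long rule, which predicts `E`. So $\lambda_2=1/4+2/3=11/12$ and $\nu_2=5/3$. Then $S=4/3$, $\lambda_3=6/11$ and $\nu_3=1$. Thus $Q_p=9/40$, whereas $Z_p=1/2$. □

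*Updating the weights (Steps 7-8):* A large $h(c)$ means that $c$ applies to tokens which the current collection predicts poorly. Only the priors and the $O(L^4)$ rules that apply to the example can have $h(c)>0$. We therefore store $w_i$ as a multiple of $w_1$ plus a table of increments, and can sample from it efficiently.

### Analysis of the Algorithm

**Theorem 2.** *Let $\mathcal D$ be any distribution on pairs of at most $L$ tokens, and let $0<\delta\le1/10$. The algorithm uses $\tilde O(kL/\delta^4)$ examples and returns a collection $p$ of size $\tilde O(kL/\delta^4)$. It uses a number of arithmetic operations polynomial in $k$, $L$, $1/\delta$ and the size of the priors, as does the evaluation of $C_p$.*

*For any collection $p^*$ of size at most $k$, let*
$$\Delta=\frac{C_p(z)-DL_{p^*}(z)}{n}$$
*be the loss per token on a fresh pair $z\sim\mathcal D$ of size $n$. Over the examples, the algorithm's coins and $z$,*

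*(a) $\mathbb E\max(\Delta,0)\le1+13\delta$;*

*(b) $\Pr[\Delta>\ln(12/\epsilon)]\le\epsilon$ for every $\epsilon\in[2\delta,1]$.*

The proof rests on two lemmas. The first compares one sweep with all alignments of any competitor.

**Lemma 2.** *Sweep $z$ with a collection $p$ that has $p[\phi_0]\ge\delta$. Let $p'$ be any collection, and put $F=\sum_cp[c]h(c)$ and $G=\sum_cp'[c]h(c)$. Then $F\le n$, $S\le n+\delta$, $\lambda_t\le\nu_t\le3$ for all $t$, and*
$$C_p(z)-DL_{p'}(z)\le n-F+\delta+n\ln(1+G/n).\tag{4}$$

**Proof:** Dividing the definition of $\lambda_t$ by $\lambda_t$ gives
$$1=\sum_j\frac{P_*(z[j,t])}{\Lambda([j,t])}.\tag{5}$$
We split each numerator according to what its rules do next. For nonempty $v$,
$$P_X(v)=\sum_\tau P_X(v\tau)+p(v\to\varnothing)+P(v,\varnothing),$$
$$P_Y(v)=\sum_\tau P_Y(v\tau)+p(\varnothing\to v)+\frac1S\sum_I\frac{p(z[I]\to v)}{\Lambda(I)}.$$
Accordingly, (5) becomes $1=b_t+f_t+e_t$, with three nonnegative parts:

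- $b_t=\sum_j\sum_\tau P_*(z[j,t]\tau)/\Lambda([j,t])$ is the credit of rules that continue in the same string.
- $f_t$ is the sum of $p(r_a)h_a$ over the applications whose last position is $t$.
- $e_t$ is the credit of rules that finish their left side at $t$ and await a right side. It is zero for $t$ in $Y$.

We have $\sum_tf_t=F$ and $\sum_te_t=S-\delta$. Summing over $t$,
$$\sum_tb_t+F+S=n+\delta.\tag{6}$$
Since $S\ge\delta$, this gives $F\le n$ and $S\le n+\delta$.

Let $\iota$ be the total weight of the rules with an empty left side. Separating the term $j=t$ in the definition of $\nu_t$ shows that
$$\nu_t=1-\iota+b_{t-1}\ \text{ in }X,\qquad \nu_t=\iota+\frac{S-\delta}{S}+b_{t-1}\ \text{ in }Y.$$
The term $b_{t-1}$ is omitted at the first position of each string. In particular $\nu_t\le3$. Since $|X|\ge|Y|$,
$$\sum_t\ln\nu_t\le\sum_t(\nu_t-1)\le(|Y|-|X|)\iota+\sum_tb_t\le\sum_tb_t.\tag{7}$$

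Now consider $p'$. Let $g_t$ be the sum of $p'(r_a)h_a$ over the applications whose last position is $t$, so that $\sum_tg_t=G$. An alignment covers each position once, and its applications have distinct last positions. Therefore
$$\frac{Z_{p'}(z)}{\prod_t\lambda_t}=\sum_A\frac{S^{m(A)}}{m(A)!}\prod_{a\in A}p'(r_a)h_a\le e^S\prod_t(1+g_t)\le e^S(1+G/n)^n.$$
Take logarithms, add (7), and apply (6). □

The second lemma shows that the sampled collection is a good substitute for the full weight vector. Some care is needed because $h$ depends on the sample.

**Lemma 3.** *Fix $w_i$ and $z_i$, and let $F$ be as in Lemma 2 for $p_i$. Over the sample in Step 3,*
$$\mathbb E\sum_cw_i[c]\,\hat h_i(c)\le\mathbb E[F/n]+7\delta.$$

**Proof:** For fixed $z_i$, the function $\hat h_i$ is determined by the vector $\theta=(\lambda_1,\dots,\lambda_n,S)$. Write it as $\hat h_\theta$. By Lemma 2, $\theta\in[\delta/(2\sigma),3L]^{n+1}$.

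Cover this range by a geometric grid of ratio $e^{\delta/(n+1)}$, with at most $\Gamma$ values per coordinate. Rounding $\theta$ up to a grid point $\theta'$ gives $\hat h_{\theta'}\le\hat h_\theta\le e^\delta\hat h_{\theta'}$.

Fix a grid point. Let $\mu$ be the mean of $\hat h_{\theta'}$ under $w_i$, and let $\hat\mu$ be its sample mean. The values lie in $[0,H]$, so the Chernoff bound gives
$$\Pr[\hat\mu<(1-\delta)\mu-\delta]\le\exp\Big(-\frac{M\delta^2(\mu+1)^2}{2H\mu}\Big)\le e^{-2\delta^2M/H}.$$
The case $\mu=0$ is trivial. By the choice of $M$, with probability at least $1-\delta/H$ this event occurs at no grid point.

In that case, use the grid point just above the actual $\theta$. Step 4 implies $(1-\delta)\hat\mu\le F/n\le1$, and hence
$$\sum_cw_i[c]\hat h_\theta(c)\le\frac{e^\delta}{1-\delta}\Big(\frac{F/n}{1-\delta}+\delta\Big)\le F/n+6\delta.$$
In the remaining case the sum is at most $H$, which adds at most $\delta$ to the expectation. □

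**Proof of Theorem 2:** The resource bounds follow from the parameters and the description of the steps.

Mix $p^*$, with weight $1-\delta$, with the uniform distribution on its own items, and call the result $p'$. Every item of $p'$ has weight at least $\delta/k$. An alignment has at most $n$ applications, so
$$DL_{p'}(z)\le DL_{p^*}(z)+2\delta n.\tag{8}$$

In round $i$, let $n_i$ be the size of $z_i$, and let $F_i,G_i$ be the quantities of Lemma 2. Put $\hat G_i=\sum_cp'[c]\hat h_i(c)$. If Step 7 truncates no item of $p'$, then $\hat G_i=G_i/n_i$. Otherwise $\hat G_i\ge(\delta/k)H=B$. Thus
$$\hat G_i\ge\min(G_i/n_i,\,B).\tag{9}$$

Let $\eta=\delta/H$. For $0\le x\le\delta$ we have $x/(1+\delta)\le\ln(1+x)\le x$. Step 8 therefore gives
$$s\ge\sum_cp'[c]\ln\frac{w_{N+1}[c]}{w_1[c]}\ge\eta\sum_{i=1}^N\Big(\frac{\hat G_i}{1+\delta}-\sum_cw_i[c]\hat h_i(c)\Big).$$
Divide by $\eta N$, noting that $s/(\eta N)\le\delta$, and apply Lemma 3. With $i$ uniform in $1,\dots,N$,
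$$\mathbb E\,\hat G_i\le(1+\delta)\big(\mathbb E[F_i/n_i]+8\delta\big)\le\mathbb E[F_i/n_i]+10\delta.\tag{10}$$

The example $z_i$ is independent of $p_i$. So $(p_i,z_i)$ has the same law as the output together with a fresh pair, and we may compute $\Delta$ on it.

We have two bounds on $\Delta$. By (4) and (8),
$$\Delta\le1-F_i/n_i+3\delta+\ln(1+G_i/n_i).\tag{11}$$
Also, $\lambda_t/\nu_t\ge\delta/(6\sigma)$ and Lemma 1 give $\Delta\le\ln(6\sigma/\delta)+1\le B$. Combining these two bounds with (9) and $F_i\le n_i$,
$$\max(\Delta,0)\le1-F_i/n_i+3\delta+\hat G_i.$$
Taking expectations and using (10) proves (a).

For (b), note that $1+3\delta+\ln(1+2/\epsilon)\le\ln(12/\epsilon)$. If $\Delta>\ln(12/\epsilon)$, then (11) forces $G_i/n_i>2/\epsilon$. Since $2/\epsilon\le B$, (9) gives $\hat G_i\ge2/\epsilon$. By (10), $\mathbb E\,\hat G_i\le2$, and Markov's inequality completes the proof. □

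For a fixed list of examples, take $\mathcal D$ to select a pair with probability proportional to its size. Part (a) then gives the MDL form of the result.

**Corollary 1.** *For a list of pairs of size at most $L$, with $n_{\rm tot}$ tokens in all, the algorithm returns a collection $p$ that can be written in $\tilde O(kL^2/\delta^4)$ nats. For every $p^*$ of size at most $k$,*
$$\mathbb E\sum_zC_p(z)\le\sum_zDL_{p^*}(z)+(1+13\delta)\,n_{\rm tot}.$$

## 4. INTEGRATION WITH RECORD MATCHING PROCESS

Following Fellegi and Sunter [12], we match by a likelihood ratio. Let $u(z)>0$ be the probability of $z$ among the non-matching pairs with the same two lengths. We assume that $u$ can be evaluated. It may, for instance, treat tokens as independent with known frequencies. Given a threshold function $\theta$, the *learned matcher* accepts a pair $z$ of size $n$ when
$$\ln\big(Q_p(z)/u(z)\big)\ge\theta(n).$$

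**Theorem 3.** *Let $p$ be the output of the algorithm, let $p^*$ have size at most $k$, and let $\epsilon\in[2\delta,1]$.*

*(a) For each pair of lengths with sum $n$, the false positive rate of the learned matcher is at most $e^{-\theta(n)}$.*

*(b) Suppose $\ln(Z_{p^*}(z)/u(z))\ge\theta(n)+n\ln(12/\epsilon)$ for a fraction $\rho$ of the matches. Then the expected recall is at least $\rho-\epsilon$.*

*(c) Suppose $\mathcal D(z)\le Z_{p^*}(z)$ for all $z$. Suppose also that some matcher, of any kind, has recall $\rho$ and false positive rate at most $\beta>0$ for each pair of lengths. Then for a suitable $\theta$, the learned matcher has expected recall at least $\rho-2\epsilon$ and false positive rate at most $(2L^2/\epsilon)(12/\epsilon)^n\beta$ at size $n$.*

**Proof:** Accepted pairs have $u(z)\le e^{-\theta(n)}Q_p(z)$, and $Q_p$ sums to 1 for each pair of lengths. This proves (a). Part (b) follows from Theorem 2(b).

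For (c), put $\gamma=\epsilon/(2L^2\beta)$. Consider the pairs that the given matcher accepts and that have $Z_{p^*}(z)<\gamma u(z)$. Summing over at most $2L^2$ pairs of lengths, their probability under $\mathcal D$ is at most $2L^2\gamma\beta=\epsilon$. So $Z_{p^*}(z)\ge\gamma u(z)$ for at least a fraction $\rho-\epsilon$ of the matches. Apply (a) and (b) with $\theta(n)=\ln\gamma-n\ln(12/\epsilon)$. □

The hypothesis on $\mathcal D$ in (c) holds when a match is generated by drawing two-sided rules independently from $p^*$ and shuffling their right sides uniformly. Parts (a) and (b) need no assumption about how matches arise. They are useful when a match carries more than $\ln(12/\epsilon)$ nats of evidence per token.

Examples may come from an imprecise similarity join, as suggested in [2]. Theorem 2 holds for any distribution. If a fraction $\zeta<1$ of the examples are wrong, its failure probability on the correct ones is therefore at most $\epsilon/(1-\zeta)$.

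## 5. RELATED WORK

The rules, unordered alignments and appeal to MDL come from Arasu, Chaudhuri and Kaushik [2], who built on Michelson and Knoblock [17]. Later systems learn transformation programs from examples [21] or from clusters of duplicates [10].

The sum $Z_p$ is a variant of the joint phrase model of Marcu and Wong [16]. DeNero and Klein [9] showed that phrase alignment is NP-hard and that summing over alignments is #P-hard. Such models are usually trained by expectation maximization. Ristad and Yianilos [19] exhibit its local optima for the order-preserving model, which we do not treat. For unit rules, our sweep is essentially IBM Model 1 [5], whose likelihood is concave. Simion, Collins and Stein [20] give a convex relaxation of Model 2. We know of no earlier constant bound per token against unordered multi-token rules.

Theorem 1(a) is a direct use of the scaling bounds of Linial, Samorodnitsky and Wigderson [15], which have also been applied to profile maximum likelihood [1]. The numbers $\lambda_t$ can be viewed as scaling factors computed in one pass. The use of many provers in Theorem 1(b) follows Feige [11]. A tight one-nat threshold is known for minimum entropy set cover [6], where there is no matching constraint.

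The outer loop of our algorithm is multiplicative weights [3], combined with sampling in the manner of Clarkson [8]. Hazan and Ma [13] advocated avoiding hardness in unsupervised learning by allowing a different decoder. Recent work studies the statistical cost of hidden correspondences [7], and the inapproximability of likelihood-based tokenization under a strict vocabulary limit [14].

## 6. CONCLUSION

Multi-token transformations can be learned from positive examples in polynomial time, with an expected loss in description length of $1+O(\delta)$ nats per token. This requires a moderately larger rule collection and a code that avoids alignments. For unit rules scored exactly, the threshold is one nat per aligned pair of tokens unless P = NP.

We do not know whether a constant loss is necessary for every efficient code, or whether the factor $L$ in the size of the output can be removed. Our matching guarantee assumes a model of the non-matches, and replacing that model by negative examples remains open. We have not evaluated the algorithm experimentally.
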